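\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\td}{t_{\rm d}}
\newcommand{\Cv}{C^{\rm vir}}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\tr}{tr}

\title{\bf The perturbative 't Hooft limit of\\ permutation invariant matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We add arbitrary permutation invariant polynomial interactions to the Gaussian model of symmetric $D\times D$ matrices with zero diagonal, and solve the theory at leading order in $D$, to all orders of perturbation theory. The interactions are labelled by loopless graphs and are normal ordered with respect to the interacting measure. For every graph we find the optimal power of $D$ in its coupling. With these powers the free energy, as a formal series in the couplings, is $O(D^2)$, and only $2$-connected interactions contribute at order $D^2$. Once these interactions are cut into their Tutte components, the leading Feynman diagrams are tree-like combinations of planar diagrams of cycles, local diagrams of multiple edges, and melons of $3$-connected graphs. The limit thus reduces to one equation for a finite matrix, whose inputs are the generating functions of these three families. The connected correlator of any $2$-connected graph is a contraction along its Tutte tree. The limiting free energy has a positive radius of convergence exactly when no $2$-connected interaction has a Tutte component made of three or more parallel edges.
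\end{abstract}

\tableofcontents

\section{Introduction}

Matrix models with permutation symmetry were proposed in \cite{KRS,R} for data whose rows and columns carry labels with no preferred order. Their Gaussian versions have been solved and compared with data from linguistics, finance and neural networks (see \cite{Rrev} for a review). For symmetric matrices with zero diagonal, Barnes, Ramgoolam and Stephanou \cite{BRS} found that a four-parameter Gaussian model describes most cubic and quartic observables of foreign exchange correlation matrices well, while leaving statistically significant departures. They attributed these departures to small higher couplings in the action, and left computations with such couplings open.

For matrix models with a continuous symmetry, the corresponding problem is organised by the 't Hooft limit \cite{tH,BIPZ}. Each trace receives a definite power of the matrix size $D$, the free energy is of order $D^2$, and planar diagrams dominate. With permutation symmetry there is one interaction for every loopless graph, and the traces account only for the cycles. A Feynman diagram no longer defines a surface, so there is no genus with which to count powers of $D$.

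In this paper we construct the 't Hooft limit for an arbitrary finite set of graph interactions, as a formal power series in the couplings. We determine the optimal scaling of each coupling, classify the leading diagrams, and sum them. The answer is governed by Tutte's decomposition of a $2$-connected graph into cycles, bundles of parallel edges and $3$-connected graphs. Cycles produce the planar diagrams of random matrix theory. Parallel edges produce the diagrams of an ordinary finite-dimensional integral. The $3$-connected graphs produce melons, as in tensor models \cite{BGRR}. At leading order these three sectors interact only through two-point functions.

Earlier large $D$ results for general graph observables include the factorisation of their two-point functions in the Gaussian theory \cite{BPR} and Janson's central limit theorem for centred subgraph counts \cite{J}. The theory of traffics \cite{Male} describes the limits of graph observables in given ensembles; see \cite{GJKP} for recent computations and their relation to Feynman diagrams. The closest work on interacting models concerns trace potentials combined with non-Gaussian entries. Matrices of Ising spins with such potentials were reduced at high temperature to spherical matrix models in \cite{CKPR,HMS}, and \cite{HMS} also treats interactions labelled by $K_{2,2n}$. A formal large deviation principle for the spectra of non-Gaussian Wigner matrices is studied in \cite{FLDP}. The separation of cycles from parallel edges found below is anticipated by \cite{CKPR,HMS}. We are not aware of an earlier scaling or solution for general graphs.

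Several of our tools are known. The normal ordering is the complete normal ordering of \cite{EMS}, a form of the vertex renormalisation used in linked cluster expansions \cite{W}. The idea of bounding a graph sum by orienting it from an input to an output appears in \cite{MS}, and the role of vertex separators in such bounds is familiar from graph matrices \cite{AMP}. The final summation uses the two-particle irreducible effective action \cite{CJT}. The main new step is the classification of the diagrams which saturate the bound.

Section \ref{sec:summary} defines the models and states the results. Section \ref{sec:construction} derives the Feynman expansion and the scaling. Section \ref{sec:leading} classifies the leading diagrams and section \ref{sec:solution} sums them. In section \ref{sec:applications} we specialise to the observables of \cite{BRS}, and show that our exponents also govern actual probability distributions. Section \ref{sec:discussion} describes what remains open.

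\section{Summary of results on the interacting matrix models}\label{sec:summary}

One variable is enough to illustrate how we parameterise the action. Consider the weight $e^{-x^2/2+W(x)}$ with
\[
W(x)=\frac{t}{4!}\Big(x^4-6\langle x^2\rangle x^2+6\langle x^2\rangle^2-\langle x^4\rangle\Big),
\]
where the moments are those of the interacting theory. The lower order terms are chosen so that $\langle W(x+y)\rangle=ty^4/4!$. The coupling $t$ is then conjugate to the fourth cumulant, which measures non-Gaussianity. We impose the same condition for matrices.

\subsection{The models and their scaling}

Let $M$ be a real symmetric $D\times D$ matrix with zero diagonal. Graphs are finite, may have multiple edges, and have no isolated vertices. They have no loops unless we say otherwise. For a graph $G$ with $v(G)$ vertices and $e(G)$ edges put
\[
\cO_G(M)=\sum_{\phi:V(G)\to\{1,\dots,D\}\ \text{injective}}\ \prod_{pq\in E(G)}M_{\phi(p)\phi(q)} .
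\]
Together with the constants, these span the permutation invariant polynomials. They differ from the observables of \cite{BRS} by a triangular change of basis. Let $\aut(G)$ be the number of automorphisms of $G$, including permutations of parallel edges.

A \emph{split} of $G$ is a partition of its edges into two non-empty sides. A vertex is \emph{mixed} if it meets both sides. For $e(G)\ge2$, let $s(G)$ be the least number of mixed vertices in a split, and define
\begin{equation}
\omega(G)=\frac{v(G)-s(G)}{2}.
\end{equation}
Thus $s(G)=0$ if $G$ is disconnected, $s(G)=1$ if it is connected with a cut vertex, and $s(G)=2$ otherwise. In the last case $G$ is $2$-connected and we call it a \emph{block}. Equivalently, any two of its edges lie on a common cycle. The smallest block is the \emph{digon}, a pair of parallel edges.

Fix a finite set $\cG$ of non-isomorphic graphs, each with at least two edges, and formal couplings $t_G$. The action is $\frac12\sum_{i<j}M_{ij}^2-W(M)$, where the polynomial $W$ is determined by
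\begin{equation}\label{eq:model}
\langle W(M+y)\rangle=T(y):=\sum_{G\in\cG}\frac{t_G}{\aut(G)}\,D^{-\omega(G)}\,\cO_G(y).
\end{equation}
Here $\langle F\rangle=\mathbb E[Fe^W]/\mathbb E[e^W]$, with $\mathbb E$ the standard Gaussian expectation, and everything is expanded in the couplings. At fixed $D$ this is only a choice of coordinates: every permutation invariant polynomial perturbation with $\langle M\rangle=0$ satisfies such an equation, up to an additive constant. A non-zero mean is restored by shifting $M$. Taking for $\cG$ the three graphs with two edges gives the centred Gaussian model of \cite{BRS}.

The \emph{connected correlator} $\kappa_G$ is the joint cumulant of the $e(G)$ entries $M_{\phi(p)\phi(q)}$, $pq\in E(G)$, for any injective $\phi$. The relative entropy with respect to the Gaussian is $H=\langle W\rangle-\log\mathbb E[e^W]$. The \emph{free energy} $\Phi$ is the series without constant or linear terms for which
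\begin{equation}\label{eq:legendre}
H=\sum_{G\in\cG} t_G\frac{\partial\Phi}{\partial t_G}-\Phi .
\end{equation}
We will see that \eqref{eq:model} makes the entropy stationary when the $\kappa_G$, $G\in\cG$, are prescribed.

\begin{theorem}[Scaling]\label{thm:scaling}
For every $\cG$ as above, the following hold.
\begin{enumerate}
\item[(a)] The coefficient of $t_{G_1}\cdots t_{G_n}$ in $\Phi$, or in $H$, is a Laurent polynomial in $\sqrt D$. It is $O(D^{s})$, where $s=\min_i s(G_i)\le2$.
\item[(b)] For any graph $G$ with at least two edges, and $D\ge v(G)$, every coefficient of $D^{\omega(G)}\kappa_G$ is a polynomial in $D^{-1/2}$.
\item[(c)] If any one exponent $\omega(G)$ in \eqref{eq:model} is decreased, then no fixed power of $D$ bounds the growth of all the coefficients of $\Phi$.
\end{enumerate}
\end{theorem}

The orders $D^2$, $D$ and $1$ in (a) are those of the dimensions of the representations $V_2$, $V_H$ and $V_0$ in \cite{BRS}. We can now define, coefficient by coefficient,
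\[
\Phi_0=\lim_{D\to\infty}D^{-2}\Phi,\qquad H_0=\lim_{D\to\infty}D^{-2}H,\qquad k_G=\lim_{D\to\infty}D^{\omega(G)}\kappa_G .
\]

The ordering \eqref{eq:model} is needed for this theorem. Let $\cG$ consist of the digon, whose coupling we always call $\td$, and the triangle $G$ with all its edges doubled. With ordinary Gaussian normal ordering, the term linear in $t_G$ in $\log\mathbb E[e^W]$ would grow like $D^{5/2}\td^3/(1-\td)^3$.

\subsection{The leading diagrams}

A \emph{diagram} $\Delta$ is a finite family of graphs $G_x$, called \emph{nodes}, together with a pairing of all their edges. Each pair is a \emph{line}, and comes with one of the two ways of gluing the two edges. The nodes and lines form the Feynman graph $\Gamma$, which may have loops. The vertices of the nodes are called \emph{corners}. The gluing identifies corners, and the resulting equivalence classes are the \emph{faces}. If there are $f$ faces, the degree of $\Delta$ is
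\[
\delta(\Delta)=f-\sum_x\omega(G_x).
\]
We call $\Delta$ \emph{leading} if $\Gamma$ is a block and $\delta(\Delta)=2$. We will show that $\Phi_0$, and $k_G$ for any block $G$, are sums over leading diagrams.

A \emph{prime} graph is of one of three kinds: a \emph{cycle} of length at least three, a \emph{bond} of at least three parallel edges, or a \emph{rigid} graph, meaning a simple $3$-connected graph with at least four vertices. Suppose that a block has a split with just two mixed vertices $p,q$ and at least two edges on each side. Adding a \emph{virtual} edge $pq$ to each side gives two smaller blocks. Tutte's theorem \cite{T66,CE} says that every block other than the digon can be reduced in this way to prime \emph{pieces}, joined into a tree by the pairs of virtual edges, with no two cycles adjacent and no two bonds adjacent. This decomposition is unique. The original edges are called \emph{real}. The \emph{refinement} of a diagram of blocks replaces each node other than a digon by its pieces, joined by virtual lines.

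A diagram is \emph{pure} if $\Gamma$ is a block with no two-line cut, its nodes are prime, and one of the following holds.
\begin{itemize}
\item \emph{Planar:} all nodes are cycles, and the polygons they bound are glued into a sphere.
\item \emph{Local:} all nodes are bonds, and there are two faces.
\item \emph{Melonic:} there are exactly two nodes, both rigid, glued by an isomorphism.
\end{itemize}
The \emph{mass loop} is the digon glued to itself so as to have two faces. We describe a line by a pair of directed edges, glued tail to tail. Given a line $(\alpha,\beta)$ in one diagram and a line $(\gamma,\gamma')$ in another, an \emph{insertion} replaces them by the lines $(\alpha,\gamma)$ and $(\gamma',\beta)$.

\begin{theorem}[Leading diagrams]\label{thm:leading}
A diagram whose nodes have at least two edges each is leading if and only if all its nodes are blocks and its refinement has the following two properties.
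\begin{enumerate}
\item[(i)] It is built by insertions from pure diagrams and mass loops, and is not a single mass loop.
\item[(ii)] Each virtual line belongs to a two-line cut.
\end{enumerate}
\end{theorem}

\subsection{The solution}

Decompose each block $G\in\cG$ other than the digon into its $m(G)$ pieces. Write $t_G=\aut(G)\,u_G^{m(G)}$ and give each piece $P$ of $G$ the weight $u_P=u_G$. Put $\td=0$ if the digon is not in $\cG$.

We label the directed edges of these pieces. Real edges have label $0$. Each virtual edge has two copies and two directions, and these receive four labels used nowhere else. We work with symmetric matrices, indexed by the labels, which are unchanged when both edges are reversed. Let $E$ have the single non-zero entry $E_{00}=1$. Let $\Cv_{ab}=1$ when $a,b$ label the two copies of the same directed virtual edge, and $\Cv_{ab}=0$ otherwise. The bare propagator is $C^0=E+\Cv$, and $(C^0)^2=1$.

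For such a matrix $B$, the generating function of pure diagrams is
\begin{equation}\label{eq:Omega}
\Omega(B)=\sum_{n\ge2}\frac1{n!}\sum_{P_1,\dots,P_n}u_{P_1}\cdots u_{P_n}\sum_{\text{pure gluings}}\ \prod_{\text{lines }(a,b)}B_{ab}
=\Omega_{\rm pl}+\Omega_{\rm loc}+\Omega_{\rm mel}.
\end{equation}
The three terms involve only the cycles, only the bonds and only the rigid pieces respectively. The last is a polynomial. Define $\Sigma(B)$ by $d\Omega=\frac14\tr(\Sigma\,dB)$.

For a prime graph $Q$ with directed edges, define $\Lambda_Q(a_1,\dots,a_{e(Q)})$ by the same sum, with $n\ge1$ and with $Q$ as an additional node. The $j$th edge of $Q$ is required to be glued to an edge labelled $a_j$, and the lines at $Q$ have weight $1$.

\begin{theorem}[Solution]\label{thm:solution}
Let $C=C^0+\cdots$ be the unique formal solution of
\begin{equation}\label{eq:dyson}
C^{-1}=C^0-\td E-\Sigma(C-\Cv).
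\end{equation}
Then
\begin{equation}\label{eq:free}
\Phi_0=\tfrac14\tr\big[\log(C^0C)-C^0C+1\big]+\tfrac14\td(C_{00}-1)+\Omega(C-\Cv).
\end{equation}
The limiting variance of an entry is $C_{00}$. For any block $G$ with pieces $Q_1,\dots,Q_m$, whether or not $G\in\cG$,
\begin{equation}\label{eq:tree}
k_G=\sum_{\rm labels}\ \prod_{i=1}^m\Lambda_{Q_i}\prod_{\text{\rm virtual pairs}}C_{ab}\prod_{\text{\rm real edges}}C_{a0}.
\end{equation}
Here $\Lambda$ is evaluated at $B=C-\Cv$, each edge of each $Q_i$ carries one summed label, and the two copies of a virtual edge are given the same direction.
\end{theorem}

\begin{theorem}[Convergence]\label{thm:convergence}
The series $\Phi_0$ converges near $t=0$ if and only if no block in $\cG$ has a bond among its pieces. In that case the series $k_G$, for all blocks $G$, converge in a common neighbourhood of $t=0$.
\end{theorem}

\section{Interacting models: detailed construction and scaling}\label{sec:construction}

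\subsection{The action and its Feynman diagrams}

Let $W_n$ be the part of $W$ of degree $n\ge1$ in the couplings, and let $d$ be the degree of $T$ in $y$. At order $n$, equation \eqref{eq:model} equates $\mathbb E\,W_n(M+y)$ to a polynomial of degree at most $d$ determined by the lower orders. Gaussian convolution is invertible on such polynomials. Hence $W$ exists and is unique, and uniqueness makes it permutation invariant.

For a diagram $\Delta$, let $N_\Delta(D)$ count the maps from its faces to $\{1,\dots,D\}$ which give different values to different corners of each node. Call $\Delta$ \emph{proper} if no face contains two corners of one node. If $\Delta$ is proper then $N_\Delta$ is a chromatic polynomial, monic of degree $f$. Otherwise $N_\Delta=0$. Let $\kappa^0_G$ be the Gaussian value of $\kappa_G$, which is $1$ for the digon and $0$ for other graphs.

\begin{lemma}\label{lem:feynman}
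We have
\begin{equation}\label{eq:feynman}
\Phi=\sum_{n\ge2}\frac1{n!}\sum_{G_1,\dots,G_n\in\cG}\ \prod_{i=1}^n\frac{t_{G_i}D^{-\omega(G_i)}}{\aut(G_i)}\sum_{\Delta}N_\Delta(D),
\end{equation}
where $\Delta$ runs over the gluings of $G_1,\dots,G_n$ whose Feynman graph is a block. For $e(G)\ge2$, the quantity $D(D-1)\cdots(D-v(G)+1)\,(\kappa_G-\kappa_G^0)$ is the same sum with $n\ge1$ and an additional root node $G$ of weight $1$.
\end{lemma}

\begin{proof}
Write $T(y)=\sum_\alpha T_\alpha y^\alpha/\alpha!$, where $\alpha$ runs over multisets of at least two matrix positions. For the moment treat the $T_\alpha$ as independent variables. Equation \eqref{eq:model} says that $\langle\partial^\alpha W\rangle=T_\alpha$.

By Wick's theorem, the cumulant $\kappa_\alpha$ is the sum over connected Feynman graphs with external legs $\alpha$ and vertices from $W$. Join the legs to a root vertex. Apart from the bare propagator, which gives $\kappa^0_\alpha$, the root has no loop and is not a cut vertex. All its lines therefore lie in one maximal block. The rest of the graph consists of connected graphs, each meeting this block in one vertex other than the root. If the lines of the block at such a vertex carry the indices $\beta$, the sum over everything attached there is the Feynman expansion of $\langle\partial^\beta W\rangle=T_\beta$. Thus $\kappa_\alpha-\kappa^0_\alpha$ is the sum over rooted blocks with vertices from $T$. If $\widetilde\Phi$ denotes the sum over unrooted blocks, then
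\begin{equation}\label{eq:dPhi}
\frac{\partial\widetilde\Phi}{\partial T_\alpha}=\frac{\kappa_\alpha-\kappa^0_\alpha}{\alpha!}.
\end{equation}

Let $\cK(J)=\log\langle e^{J\cdot M}\rangle$, so that $\langle F\rangle=(e^{\cK(\partial)}F)(0)$ for a polynomial $F$. Under a first order change of the measure, $H$ changes by the variation of $\langle W\rangle$ with $W$ held fixed. Hence
\begin{equation}\label{eq:dH}
dH=\langle d\cK(\partial)\,W\rangle=\sum_\alpha\frac{T_\alpha}{\alpha!}\,d\kappa_\alpha .
\end{equation}
With \eqref{eq:dPhi} this gives $H=\sum_\alpha T_\alpha\,\partial\widetilde\Phi/\partial T_\alpha-\widetilde\Phi$, so $\widetilde\Phi=\Phi$. Finally substitute the polynomial $T$ of \eqref{eq:model}. The propagator $\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$ gives the two gluings of each line, and the sum over indices gives $N_\Delta(D)$.
\end{proof}

Equation \eqref{eq:dH} is also the stationarity of the entropy mentioned in section \ref{sec:summary}.

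\subsection{Counting faces}

Write $v_x=v(G_x)$. When the lines of a diagram are oriented, call a corner mixed if it meets both an incoming and an outgoing line, and let $r_x$ be the number of mixed corners of $x$.

\begin{lemma}\label{lem:faces}
Suppose that every directed cycle of $\Gamma$ passes through a node $z$, whose graph $G_z$ may have loops. Then
\begin{equation}\label{eq:faces}
2f\le 2r_z+\sum_x(v_x-r_x).
\end{equation}
If equality holds, every face containing a mixed corner of $z$ has only mixed corners.
\end{lemma}

\begin{proof}
Each line gives two arcs between corners, and the faces are the components of the resulting directed graph. A directed cycle of arcs must pass through a mixed corner of $z$. At least $f-r_z$ faces contain no such corner. Each of these is acyclic and has an arc, so it has a source and a different sink, both unmixed. The total number of unmixed corners is $\sum_x(v_x-r_x)$. Both assertions follow.
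\end{proof}

We use two facts about blocks. First, if a vertex of a block is replaced by two adjacent vertices, each keeping at least one of its edges, the result is a block: deleting any one vertex visibly leaves it connected. Second, for any edge $z^-z^+$ of a block, the vertices can be ordered with $z^-$ first and $z^+$ last, so that every other vertex has an earlier and a later neighbour \cite{LEC}. This is called an $st$-ordering.

\begin{lemma}\label{lem:degree}
If $\Gamma$ is a block, then $\delta(\Delta)\le s(G_z)$ for every node $z$. A leading diagram is proper, and all its nodes are blocks.
\end{lemma}

\begin{proof}
Take a split of $G_z$ with $s(G_z)$ mixed vertices. In $\Gamma$, replace $z$ by adjacent vertices $z^-,z^+$ carrying its two sides. Choose an $st$-ordering and orient the lines from earlier to later. Back in $\Gamma$, every directed cycle passes through $z$, and $r_z=s(G_z)$. Every other node has both incoming and outgoing lines, so $r_x\ge s(G_x)$. Now \eqref{eq:faces} gives $\delta(\Delta)\le s(G_z)$. In particular the nodes of a leading diagram are blocks.

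Suppose that two corners of a node $z$ of a leading diagram lie in one face. Identify them in $G_z$. This lowers $v_z$ by one and does not change $f$. Repeat the argument with a split which has a single edge on one side, so that $r_z\le2$. In terms of the original $v_z$ we get $2f\le v_z+1+\sum_{x\ne z}(v_x-2)$. This says $\delta(\Delta)\le3/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scaling}]
A diagram contributes $O(D^{\delta(\Delta)})$ to \eqref{eq:feynman}. So (a) follows from Lemma \ref{lem:degree} and \eqref{eq:legendre}.

For a diagram with root $G$, the polynomial $N_\Delta(D)$ vanishes at $D=0,\dots,v(G)-1$. By Lemma \ref{lem:feynman}, the coefficients of $\kappa_G$ are therefore Laurent polynomials in $\sqrt D$. Their degree in $D$ is at most $s(G)+\omega(G)-v(G)=-\omega(G)$. This proves (b).

For (c), take a split of $G$ with $s(G)$ mixed vertices. Arrange $2n$ copies of $G$ in a circle, and glue neighbours by the identity along the first and second sides alternately. This diagram is proper, its Feynman graph is a block, and $f=s(G)+2n\,\omega(G)$. If the exponent is lowered by $\eta>0$, it contributes at order $D^{s(G)+2n\eta}$. All terms of \eqref{eq:feynman} are non-negative, so there is no cancellation, and $n$ is arbitrary.
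\end{proof}

Since leading diagrams are proper, $\Phi_0$ is the sum over leading gluings with weights $\frac1{n!}\prod_it_{G_i}/\aut(G_i)$. For a block $G$, the same holds for $k_G-\kappa_G^0$, with $G$ as a root.

\section{Leading diagrams: planar, local and melonic}\label{sec:leading}

\subsection{Cutting a diagram into two or three parts}

Let $\Delta$ be leading. Since it is proper, each line touches two different faces. We may therefore regard any set of lines as a loopless graph, whose vertices are the faces they touch. For a set $S$ of nodes, let $\partial S$ be the graph formed in this way by the lines leaving $S$. In particular $\partial\{x\}=G_x$. Let $\Delta_S$ be the diagram obtained by replacing all the nodes outside $S$ by the single node $\partial S$.

\begin{lemma}\label{lem:cut}
Let $\Delta$ be leading, and let $S$ and its complement $S^c$ be non-empty and connected in $\Gamma$. Then $\partial S$ is a block, and $\Delta_S$ and $\Delta_{S^c}$ are leading.
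\end{lemma}

\begin{proof}
The Feynman graph of $\Delta_S$ is a block. Indeed, deleting the new node leaves $S$, and deleting $x\in S$ leaves a contraction of the connected graph $\Gamma-x$. The faces of $\Delta_S$ correspond to the faces of $\Delta$ which have a corner in $S$. The same holds for $S^c$, so $f(\Delta_S)+f(\Delta_{S^c})=f(\Delta)+v(\partial S)$. It follows that
\[
\delta(\Delta_S)+\delta(\Delta_{S^c})=\delta(\Delta)+v(\partial S)-2\omega(\partial S)=2+s(\partial S).
\]
By Lemma \ref{lem:degree} each term on the left is at most $s(\partial S)\le2$. Hence both terms, and $s(\partial S)$, equal $2$.
\end{proof}

\begin{lemma}\label{lem:theta}
Let the nodes of a leading diagram be partitioned into three connected, pairwise adjacent sets $S_1,S_2,S_3$. Let $K_{ij}$ be the graph of lines between $S_i$ and $S_j$. Then there are two faces $p,q$ such that any two of $K_{12},K_{23},K_{31}$ have exactly the vertices $p,q$ in common.
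\end{lemma}

\begin{proof}
Applying Lemma \ref{lem:cut} three times gives a leading diagram with nodes $\partial S_1,\partial S_2,\partial S_3$, in which the graphs $K_{ij}$ are unchanged. It has $2f=v_1+v_2+v_3-2$. Orient its lines $1\to2\to3\to1$. Lemma \ref{lem:faces} with $z=1$ gives $r_2+r_3\le r_1+2$. Adding the three inequalities of this form gives $r_1+r_2+r_3\le6$. The nodes are blocks, so each $r_i$ equals $2$ and equality holds in \eqref{eq:faces}.

The two mixed corners $p,q$ of the first node are the common vertices of $K_{12}$ and $K_{31}$. Their faces have corners in the other two nodes, and by the equality case these corners are mixed. They are therefore the two mixed corners of each of those nodes.
\end{proof}

\subsection{Diagrams with no two-line cut}

The splits of a prime graph with exactly two mixed vertices $p,q$ are easily listed. In a cycle both sides are paths from $p$ to $q$. In a bond both sides consist of edges $pq$. In a rigid graph one side is a single edge, since otherwise both sides would have an unmixed vertex and $\{p,q\}$ would be a separating set.

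\begin{proposition}\label{prop:pure}
A leading diagram with prime nodes and no two-line cut is pure.
\end{proposition}

\begin{proof}
We show by induction on the number $n$ of nodes that all nodes are of the same kind, and that $n=2$ if they are rigid.

If $n=2$, every face has a corner in each node and $2f=v_1+v_2$. So every face has exactly one corner in each node, and the gluing is an isomorphism. Now let $n\ge3$.

\medskip\noindent\emph{Case 1: deleting some node $x$ and some line $\ell$ disconnects $\Gamma$.}
Then $\ell$ is a bridge of $\Gamma-x$, with connected sides $L$ and $R$. Each side has at least two lines to $x$, since there is no cut of two or fewer lines. By Lemma \ref{lem:theta} for $\{x\},L,R$, these lines split $G_x$ with just two mixed vertices $p,q$, and $\ell$ joins $p$ to $q$. Hence $G_x$ is a cycle or a bond, and $\partial L$ and $\partial R$ are primes of the same kind as $G_x$. The diagrams $\Delta_L$ and $\Delta_R$ are leading, have fewer than $n$ nodes, and have no two-line cut. By induction all nodes in $L$ and $R$ are of the same kind as $G_x$.

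\medskip\noindent\emph{Case 2: there is no such node and line.}
Let $x,y$ be the first two nodes in an $st$-ordering of $\Gamma$, and let $U$ be the set of remaining nodes. The sets $\{x\},\{y\},U$ are connected and pairwise adjacent. Lemma \ref{lem:theta} gives
\[
G_x=K\cup K_x,\qquad G_y=K\cup K_y,\qquad \partial U=K_x\cup K_y,
\]
where $K,K_x,K_y$ meet pairwise in two vertices $p,q$. We claim that $G_x$ and $G_y$ are both cycles or both bonds. Then $\partial U$, which has at least three edges, is a prime of the same kind, and induction applied to $\Delta_U$ completes the step.

Suppose first that $K$ has at least two edges. According to the kind of $G_x$, it is a path, a set of parallel edges, or a rigid graph with one edge removed. These possibilities exclude one another, so $G_y$ is of the same kind. If both were rigid, $K_x$ and $K_y$ would be single edges and would form a two-line cut. This proves the claim here.

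Suppose next that $K$ is a single line $\ell$. No single node separates $x$ from $y$ in $\Gamma-\ell$, so by Menger's theorem this graph contains two internally disjoint paths from $x$ to $y$. Since $U$ is connected, we can enlarge their interiors to a partition of $U$ into two connected, adjacent sets $L,R$. Apply Lemma \ref{lem:theta} to $\{x,y\},L,R$. It gives a split of $K_x\cup K_y$ with exactly two mixed vertices, and each of $K_x,K_y$ has edges on both sides. Consider the split induced on $K_x=G_x-\ell$.
\begin{itemize}
\item If $G_x$ is a bond, both $p$ and $q$ are mixed.
\item If $G_x$ is a cycle or is rigid, some vertex other than $p,q$ is mixed. This is because $G_x-\{p,q\}$ is connected and every edge of $K_x$ has an end in it.
\item If $G_x$ is rigid, at least two vertices are mixed, because $K_x$ is a block.
\end{itemize}
The same statements hold for $y$. If one of the two nodes is a bond, the mixed vertices are $p,q$, so the other is a bond too. If neither is a bond, each of $K_x,K_y$ has a mixed vertex outside $\{p,q\}$. These account for both mixed vertices, so neither node is rigid. The claim and the induction are complete.

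\medskip
If all nodes are bonds, then $f=\delta=2$. If all are cycles, the polygons form a closed connected surface with $f$ vertices, $\frac12\sum_xv_x$ edges and $n$ two-cells. Its Euler characteristic is $\delta=2$, so it is a sphere. If they are rigid, the case $n=2$ shows that the diagram is melonic.
\end{proof}

\subsection{Insertions and Tutte pieces}

We recall the structure of two-line cuts in a connected bridgeless graph \cite{DKL}. Call two nodes equivalent if no two-line cut separates them. Collapsing each class to a point and discarding the lines inside classes gives a \emph{cactus}, a connected graph in which every edge lies on exactly one cycle. We call these cycles \emph{rings}. The two-line cuts are the pairs of lines on a common ring. The \emph{core} of a class is obtained by keeping its nodes and internal lines and, for each ring through it, joining up the two lines of that ring which meet it. A core has no two-line cut.

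\begin{lemma}\label{lem:insert}
A diagram whose nodes are primes or digons is leading if and only if it has property (i) of Theorem \ref{thm:leading}. The pure diagrams and mass loops from which it is built are its cores, with gluings determined by the diagram.
\end{lemma}

\begin{proof}
Take a two-line cut of a leading diagram. Its sides $S,S^c$ are connected, because $\Gamma$ has no bridge. By Lemma \ref{lem:cut}, $\partial S$ is a digon. So the two lines touch the same two faces, and this singles out a way of joining them on each side. The result on the side $S$ is $\Delta_S$ with its new digon suppressed. It is a mass loop if $S$ is a single node, and is leading otherwise. The original diagram is an insertion of the two results. Repeating this reduces the diagram to its cores, which are mass loops or, by Proposition \ref{prop:pure}, pure.

Conversely, pure diagrams and mass loops have degree $2$. An insertion between diagrams which are leading or are mass loops produces a Feynman graph which is a block. It can merge only the two faces at the tails and the two faces at the heads of the edges involved. Hence $f\ge f_1+f_2-2$ and $\delta\ge2$. Lemma \ref{lem:degree} gives $\delta=2$. Tails and heads remain in different faces, so the joining described above undoes the insertion.
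\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:leading}]
By Lemma \ref{lem:degree} we may assume that all nodes are blocks. Cutting a node along a virtual edge adds one node and two corners, and does not change $f$. Thus $\Delta$ and its refinement $\Delta'$ have the same degree.

Suppose that $\Delta$ is leading. Each cut replaces a vertex of the Feynman graph by two adjacent vertices, so it stays a block at every stage, in whatever order the cuts are made. Hence $\Delta'$ is leading, and (i) holds by Lemma \ref{lem:insert}. Suppose that a virtual line $\ell$ lies in no two-line cut. Its ends then lie in one core, so they are adjacent pieces of the same kind. They must be rigid, and the core is melonic. The other lines of that core correspond to at least five parts of the Feynman graph which meet only at the ends of $\ell$. Contracting $\ell$ therefore gives a graph which is not a block. But this graph is the stage at which every cut except $\ell$ has been made. This contradiction proves (ii).

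Now assume (i) and (ii). Then $\Delta'$ is leading, and it remains to show that the Feynman graph of $\Delta$ is a block. Fix a node $x$ of $\Delta$. We claim that
\begin{equation}\label{eq:distinct}
\text{the pieces of $x$ lie in different cores of $\Delta'$.}
\end{equation}
If not, take a shortest path in the Tutte tree of $x$ between two pieces in the same core. By (ii) it has length at least two, and by minimality it projects to a ring. An interior piece of the path meets both lines of this ring at its class, so its core has a loop at that piece. Only a mass loop has a loop, and a piece is never a digon. This proves \eqref{eq:distinct}.

The virtual lines of $x$ therefore form a tree in the cactus, and every ring has a line outside this tree. Contract the lines of the tree one at a time. Each lies in a two-line cut when it is contracted, so it is not a chord of any cycle. Hence any two remaining lines still lie on a common cycle, and the graph remains a block. In the resulting graph $x$ has no loop and deleting $x$ leaves a connected graph. Both properties survive the contraction of the other virtual lines. Since $x$ was arbitrary, the Feynman graph of $\Delta$ is a block.
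\end{proof}

\section{Solution of the large $D$ theory}\label{sec:solution}

\subsection{Summing the leading diagrams}

\begin{proof}[Proof of Theorem \ref{thm:solution}]
Glue labelled pieces and digons, with weights $u_P$ and $\td/4$, and give each line the weight $C^0_{ab}$. The weight is non-zero exactly when real edges are glued to real edges, and each virtual edge is glued to a copy of its partner in the correct direction. Every connected covering of a tree is a copy of that tree. So the virtual lines assemble the pieces into disjoint copies of the interactions, each of weight $t_G/\aut(G)$. This correspondence preserves automorphisms, and hence symmetry factors. By Theorem \ref{thm:leading}, $\Phi_0$ is the sum over those diagrams of labelled pieces and digons which satisfy (i) and (ii).

Seen from any one core, such a diagram has a unique recursive description, by Lemma \ref{lem:insert} and the cactus structure. Each line of the core is replaced by a possibly empty chain of beads. A bead is a mass loop or a pure diagram, opened at one line, whose other lines are again replaced by chains. Condition (ii) forbids exactly one thing: an unopened line of a core may not be left as a bare virtual line.

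Let $C$ be the sum over all chains. The unopened lines of a pure core then have weight $C-\Cv$. A line can be opened in four ways, according to which end comes first and how its edges are directed. So the pure beads sum to $\Sigma(C-\Cv)$ and the mass loops to $\td E$. Summing the geometric series of chains, and using $(C^0)^{-1}=C^0$, gives \eqref{eq:dyson}. This equation determines $C$ order by order in $u$ and $\td$.

Let $\Psi$ be the right side of \eqref{eq:free}, regarded as a function of $C$ and the couplings. Its variation in $C$ is $\frac14\tr[(C^{-1}-C^0+\td E+\Sigma)\,dC]$, which vanishes by \eqref{eq:dyson}. Apply the operator $\td\,\partial_{\td}+\sum_Gu_G\partial_{u_G}$ to $\Psi$ evaluated at the solution. Only the explicit dependence contributes, and we obtain
\[
\tfrac14\td(C_{00}-1)+\sum_Gu_G\,(\partial_{u_G}\Omega)(C-\Cv).
\]
Applied to $\Phi_0$, the same operator marks a node. Describing the diagram from the core of the marked node gives the same expression, where the $-1$ removes the single mass loop. Both $\Psi$ and $\Phi_0$ vanish at zero coupling, so they are equal.

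A root digon is closed by an arbitrary chain, which gives the variance $C_{00}$. For any other block $G$, refine the root as well and describe the diagram from the core containing $Q_1$. By \eqref{eq:distinct} this core contains no other piece of the root. Summing over it, with the chains on its lines away from $Q_1$, gives $\Lambda_{Q_1}$. A line at a real edge of $Q_1$ carries an arbitrary chain, giving $C_{a0}$. At a virtual edge of $Q_1$, the first bead of the chain is the core of the adjacent piece, opened at the other copy of that edge. The rest of this chain is arbitrary, giving $C_{ab}$. None of these arbitrary chains contains a piece of the root, because they are not attached by a virtual line of the root. We now repeat the description at the remaining edges of each adjacent piece. Continuing along the Tutte tree gives \eqref{eq:tree}. Conversely, each diagram so described satisfies (i) and (ii), so it occurs in $k_G$.
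\end{proof}

\subsection{Radius of convergence}

\begin{proof}[Proof of Theorem \ref{thm:convergence}]
Suppose that no piece is a bond. Then $\Omega_{\rm loc}=0$, and there are finitely many melons. A planar diagram with $n$ pieces, with or without an additional root $Q$, has $O(n)$ lines, uniformly in $Q$. It is specified by a planar map together with the choice and position of the node on each polygon. The number of rooted planar maps grows exponentially with the number of edges \cite{T63}. Hence $\Omega$ and all the $\Lambda_Q$ are analytic in a common neighbourhood of $B=E$, $u=0$. The analytic implicit function theorem applies to \eqref{eq:dyson} at zero coupling. By \eqref{eq:free} and \eqref{eq:tree}, $\Phi_0$ and the $k_G$ converge for small $u$ and $\td$, and hence for small $t$.

Suppose instead that a block $G\in\cG$ has a bond piece with vertices $p,q$. Its edges can then be divided into three subgraphs $K_1,K_2,K_3$ which meet pairwise in $\{p,q\}$. Take $2n\ge4$ numbered copies of $G$ and three perfect matchings of them, the first two forming a Hamiltonian cycle. Glue the copies of $K_j$ by the identity along the $j$th matching. The Feynman graph is a block and $f=2+n(v(G)-2)$, so the diagram is leading. There are $(2n-1)!\,(2n-1)!!$ choices of matchings. The coefficient of $t_G^{2n}$ in $\Phi_0$ is therefore at least $(2n-1)!!/(2n\aut(G)^{2n})$, which grows faster than any exponential.
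\end{proof}

\section{Applications: non-Gaussian observables and random ensembles}\label{sec:applications}

\subsection{Prime interactions and the cubic and quartic observables}

If every block in $\cG$ is prime or the digon, there are no virtual labels. The matrix $C$ is then the variance $\sigma^2$.

\begin{corollary}\label{cor:prime}
Suppose that every block in $\cG$ is prime or the digon. Then, as formal series, the following hold.
\begin{enumerate}
\item[(a)] For a prime $Q$, the correlator $k_Q$ depends only on $\sigma^2$ and on the couplings of the same kind as $Q$. For rigid $Q$ it equals $t_Q\sigma^{2e(Q)}$, where $t_Q=0$ if $Q\notin\cG$.
\item[(b)] For a block $G$ with pieces $Q_1,\dots,Q_m$,
\[
k_G=\sigma^{-2(m-1)}\,k_{Q_1}\cdots k_{Q_m}.
\]
\item[(c)] With $\mathcal D=\sum_G t_G\,\partial/\partial t_G-1$, taken at fixed $\sigma^2$,
\[
H_0=\frac{\sigma^2-1-\log\sigma^2}{4}+\mathcal D\Omega_{\rm pl}+\mathcal D\Omega_{\rm loc}
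+\sum_{Q\in\cG\ {\rm rigid}}\frac{k_Q^2}{2\aut(Q)\,\sigma^{2e(Q)}} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Equation \eqref{eq:tree} gives $k_Q=\sigma^{2e(Q)}\Lambda_Q$, and $\Lambda_Q=t_Q$ for rigid $Q$. This proves (a). In the product of the $k_{Q_i}$, each of the $m-1$ virtual pairs contributes $\sigma^4$, whereas in \eqref{eq:tree} it contributes $\sigma^2$. This proves (b). Finally $\Omega_{\rm mel}=\sum_Qt_Q^2\sigma^{2e(Q)}/(2\aut(Q))$, and (c) follows from \eqref{eq:legendre} and the stationarity of \eqref{eq:free}.
\end{proof}

Thus, at a given variance, the entropy costs of the three kinds of non-Gaussianity add. As an example, the single interaction $K_4$ has $\aut(K_4)=24$, and \eqref{eq:dyson} becomes
\[
\sigma^2=1+\tfrac12t^2\sigma^{12},\qquad k_{K_4}=t\,\sigma^{12}.
\]
In this model the limiting correlators of all cycles and bonds vanish, although $k_{K_4}$ does not.

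Exactly five of the $31$ cubic and quartic graphs in \cite{BRS} are blocks. In the numbering used there, they are the bonds $\cO_1,\cO_9$, the cycles $\cO_3,\cO_{19}$, and the triangle with one doubled edge $\cO_{12}$. In the scaling \eqref{eq:model}, the free energy $\Phi_0$ of the general quartic model depends only on these five couplings and $\td$. The graph $\cO_{12}$ has two pieces, a triangle and a triple edge, so \eqref{eq:dyson} is an equation for a $5\times5$ matrix. When the coupling of $\cO_{12}$ vanishes, Corollary \ref{cor:prime} gives, to all orders in the other couplings,
\[
k_{\cO_{12}}=\frac{k_{\cO_1}\,k_{\cO_3}}{\sigma^2}.
\]
Within these models, a failure of this relation signals a direct $\cO_{12}$ interaction.

\subsection{The exponents for probability distributions}

The scale $D^{-\omega(G)}$ of the connected correlators has a meaning outside perturbation theory. Non-Gaussianities of this size can be prescribed in ensembles which are easy to sample, and they are an upper limit for well concentrated ensembles.

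\begin{proposition}\label{prop:realise}
Let real numbers $c_G$, $G\in\cG$, be sufficiently close to the Gaussian values $\kappa_G^0$. Then there are permutation invariant random matrices, polynomial in a Gaussian matrix, for which $D^{\omega(G)}\kappa_G\to c_G$ for $G\in\cG$, and $\kappa_G=O(D^{-\omega(G)})$ for every graph with at least two edges.
\end{proposition}

\begin{proof}
Let $Z$ be the standard Gaussian matrix. For real couplings put $M=Z+\nabla{:}T{:}(Z)$, where the colons denote Gaussian normal ordering. Expand $\kappa_G$ by Wick's theorem and attach a root $G$. Apart from the bare propagator, each diagram has at most $e(G)$ other nodes, all adjacent to the root. It has no loops and stays connected when the root is deleted. Its Feynman graph is therefore a block. As in Theorem \ref{thm:scaling}(b), $D^{\omega(G)}\kappa_G$ converges to a polynomial in the couplings. The diagrams with one other node show that for $G\in\cG$ this polynomial is $\kappa_G^0+e(G)t_G+O(t^2)$. The inverse function theorem completes the proof.
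\end{proof}

\begin{proposition}\label{prop:poincare}
Let $M$ have a permutation invariant law with finite moments, such that $\operatorname{Var}F\le A\langle|\nabla F|^2\rangle$ for all polynomials $F$. If $e(G)\ge2$ and $D\ge v(G)$, then $|\kappa_G|\le c\,D^{-\omega(G)}$, where $c$ depends only on $A$ and $G$.
\end{proposition}

The proof is in appendix \ref{app}.

\section{Discussion and conclusion}\label{sec:discussion}

We have found the optimal large $D$ scaling of every completely normal ordered graph interaction for symmetric matrices with zero diagonal, and have summed the diagrams of order $D^2$. Planar, local and melonic diagrams all occur in this one-matrix theory, and Tutte's decomposition determines how they combine.

Theorems \ref{thm:scaling}--\ref{thm:convergence} are statements about perturbation theory. We have not shown that the limiting series describe convergent matrix integrals at fixed couplings. A general polynomial action need not be bounded below, so such a statement would require a cut-off or stabilising terms. When a bond piece is present the series diverges, and a resummation would be needed as well.

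We have also not computed the lower order terms, in which the interactions that are not blocks first appear. These terms may matter at $D=19$, the size used in \cite{BRS}, and we make no claim about that data set. Like the Gaussian model, the models here do not impose positive semidefiniteness.

\appendix

\section{Connected correlators of concentrated ensembles}\label{app}

We prove Proposition \ref{prop:poincare}. For a tensor $B$ with $j$ indices, each a matrix position, let $P_B=e^{-\cK(\partial)}(B\cdot M^{\otimes j})$, where $\cK$ is the formal cumulant generating function. This Appell polynomial has mean zero for $j\ge1$. Each of its partial derivatives is a sum of $j$ Appell polynomials of slices of $B$. Induction using the variance inequality gives $\langle P_B^2\rangle^{1/2}\le j!\,A^{j/2}|B|$, where $|B|$ is the Euclidean norm. Next,
\[
\big\langle e^{J\cdot M-\cK(J)}\,e^{J'\cdot M-\cK(J')}\big\rangle=e^{\cK(J+J')-\cK(J)-\cK(J')} .
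\]
So $\langle P_BP_{B'}\rangle$ is a sum over partitions of the indices of $B$ and $B'$ in which every part meets both groups, with one cumulant for each part. A term with several parts is a tensor product of bilinear forms given by lower cumulants, and the operator norms of these forms multiply. By induction on the total number of indices, the term with one part satisfies
\[
|\kappa(B,B')|\le c\,|B|\,|B'|,
\]
with $c$ independent of $D$.

Take a split of $G$ with $s=s(G)$ mixed vertices, and put $v=v(G)$. Assign to the vertices disjoint sets of $h=\lfloor D/v\rfloor$ indices. Fix one index for each mixed vertex, and let every other vertex range over its set. Let $B$ and $B'$ be the indicator tensors of the resulting lists of matrix positions on the two sides. Then $|B||B'|=h^{(v-s)/2}$, while permutation invariance gives $\kappa(B,B')=h^{v-s}\kappa_G$. Hence $|\kappa_G|\le c\,h^{-\omega(G)}$, and $h\ge D/(2v)$. \qed

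\end{document}
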